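\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{insight}{Insight}
\newtheorem{openquestion}{Open Question}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\UU}{\mathbb U}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fs}{\mathfrak s}

\title{\bf Galois Rigidity of Hidden Coordinates: A Certificate of Discovery That Holds Against Every Smooth Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\newpage

\begin{abstract}
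When a model explains a law through a hidden coordinate, does that coordinate belong to the law or only to the model? We give a criterion drawn from differential Galois theory. Call a function \textbf{non-nilpotent} if commutators of every length of its infinitesimal Galois symmetries move it. The GELU activation, the error function, the Airy and Gamma functions, and almost every random analytic function are of this kind.

We prove the \textbf{Rigidity Theorem}. Suppose that a formula applies a non-nilpotent function to an intermediate quantity $u$, subject to a nondegeneracy condition that can be checked at a single input. Then every other formula for the same law has a gate whose arguments determine $u$. The other formula may have any size and depth, and may use sums, products and arbitrary smooth functions.

For GELU networks and Kolmogorov--Arnold networks of any width and depth, explicit conditions on the parameters then imply that every hidden neuron reappears, in the same hierarchy, in every smooth network that computes the same function. Neither the number of neurons nor the depth can be lowered. We determine the remaining gauge freedom, decide exactly when the weights of a reduced deep GELU network are identifiable, and prove H\"older stability under approximate fits. In the opposite direction, a neuron with an elementary activation, such as $\tanh$, softplus or SiLU, can always be eliminated.
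\end{abstract}

\section{Introduction: The Reality of Hidden Coordinates}

\subsection{Certifying a Discovery in an Over-Parameterized Model}

Machine learning is used in science to find the intermediate quantities through which a law operates, as well as to predict. This use assumes that a quantity found inside one accurate model would also be found inside another. In interpretability research the assumption is called universality \cite{olah}. It also underlies the practice of reading scientific concepts from the nodes of a Kolmogorov--Arnold network (KAN) \cite{kan}. Yet one function has infinitely many implementations, and data cannot choose among them.

Cheng, Niu, Tong and Yau \cite{smg} describe this situation geometrically. The observable law is a point of a base space, and its implementations form an unobservable gauge fiber. They regard a discovery as the appearance of a new coordinate, and they ask for a computable certificate that the coordinate is genuine. Their proposed signature is a unit jump in the trace of a Fisher matrix. That jump comes from normalizing a residual to unit length, so any nonzero residual produces it. It does not say whether a second model would need the same coordinate.

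We take up this last question, and we use none of the theorems of \cite{smg}. We call a coordinate \emph{forced} if it occurs throughout the fiber, that is, in every implementation of the law by every smooth architecture.

\subsection{Identifiability and the Boundary of a Single Architecture}

The known identifiability theorems compare networks within one class. Sussmann \cite{sussmann} treated shallow $\tanh$ networks, Fefferman \cite{fefferman} generic deep ones, and Vla\v ci\'c and B\"olcskei \cite{vb} $\tanh$ networks on arbitrary graphs. There are counterparts for ReLU \cite{rk} and for polynomial activations \cite{usevich,smk}. With one hidden layer, ridge directions are identifiable even when the activations are unknown \cite{pinkus}. Causal representation learning \cite{vk,zhang,ng} identifies latent variables from several environments, and again requires the competing model to have the assumed form.

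Once the competitor may leave the class, these conclusions can fail. The identity
\[
\tanh(x_1+x_2)=\frac{\tanh x_1+\tanh x_2}{1+\tanh x_1\tanh x_2}
\]
computes a $\tanh$ neuron without applying any function to $x_1+x_2$. The unrestricted question belongs to the theory of superpositions that grew out of Hilbert's thirteenth problem \cite{kolmogorov,khovanskii}. That theory mainly asks whether a representation exists. We ask what all representations have in common.

\subsection{Discovery as a Galois Obstruction}

Let $\Phi$ be the standard normal distribution function and let $\sigma(t)=t\Phi(t)$ be the GELU activation \cite{gelu}. We will see that no identity like the one above exists for $\sigma(x_1+x_2)$, even with arbitrary smooth auxiliary functions nested to any depth.

The proof runs as follows. The algebraic differential equations of $\Phi$ are preserved when $\Phi$ is shifted or rescaled, and these two symmetries generate a Lie algebra that is not nilpotent. Given any one other gate, each symmetry extends to a derivation that leaves this gate unchanged. The derivations that leave a gate unchanged form an ideal. A long commutator therefore leaves all the other gates unchanged while it still moves $\Phi$. It changes one formula for the law and fixes the other, which is impossible.

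The commutator step is the device of Ribet's lemma on subdirect products \cite{ribet}; see also \cite{bhms}. The use of K\"ahler differentials as a differential module goes back to Ax \cite{ax}. The infinitesimal viewpoint is that of the Galois theories of Umemura \cite{umemura} and Malgrange \cite{malgrange}. Lower central series appear in Wojtkowiak's work on polylogarithmic functional equations \cite{wojtkowiak}, and Ax--Schanuel theorems \cite{ax,bcfn} control algebraic relations among \emph{prescribed} special functions. To our knowledge, the treatment of arbitrary nested gates and the resulting theorems on networks are new.

\subsection{Contributions and Paper Structure}

\begin{itemize}
\item \textbf{Sections 2 and 3} define circuits, forced coordinates and non-nilpotent functions, and construct a derivation that isolates one gate.
\item \textbf{Section 4} proves the \emph{Rigidity Theorem} (Theorem~\ref{thm:main}) and shows that it fails for elementary activations (Theorem~\ref{thm:elem}).
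\item \textbf{Section 5} proves the \emph{Hierarchy Theorem} (Theorem~\ref{thm:hier}): all neurons of a reduced network, and their order, are forced. No genericity assumption is made.
\item \textbf{Section 6} determines the residual gauge freedom of layered KANs and GELU networks (Theorems~\ref{thm:kan} and~\ref{thm:gelu}).
\item \textbf{Sections 7 and 8} prove stability under approximate fits (Theorem~\ref{thm:stab}) and state what remains open.
\end{itemize}

\section{Foundational Architecture: Circuits, Forced Coordinates and Symmetries}

Throughout, $O\subset\R^n$ is nonempty, open and connected, and $n\ge2$. Smooth means $C^\infty$, and analytic means real-analytic. We write $\M(O)$ for the fraction field of the ring of complex-valued analytic functions on $O$, and likewise $\M(I)$ for an open interval $I$.

\subsection{The Primitive Objects}

\begin{definition}[Circuit]
A \textbf{circuit} on $O$ is a finite list of real functions on $O$, called quantities. The list begins with the inputs $x_1,\dots,x_n$ and some constants. Each later quantity is the sum or product of two earlier ones, or is a \textbf{gate}
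\[
y_b=\psi_b(q_b).
\]
Here the \textbf{argument} $q_b$ is a tuple of earlier quantities, and $\psi_b$ is smooth on an open set containing $q_b(O)$. The circuit \textbf{computes} $F:O\to\R^k$ if the components of $F$ are among its quantities. It is \textbf{analytic} if every $\psi_b$ is analytic, and \textbf{univariate} if every $q_b$ is a scalar.
\end{definition}

Multilayer perceptrons, residual networks, KANs and transformers with smooth activations are all univariate circuits. Softmax and layer normalization, for instance, need only exponentials, reciprocals and square roots. The \textbf{sensitivity} $C_b$ of a gate is the back-propagated derivative $\partial F/\partial y_b$. It is the derivative of the output at $\varepsilon=0$ when $y_b$ is replaced by $y_b+\varepsilon$.

\begin{definition}[Forced Coordinate]
A non-constant analytic function $u$ on $O$ is \textbf{forced} by $F$ if the following holds for every circuit that computes $F$ on a nonempty open set $O'\subset O$. Near each point of a dense open subset of $O'$, we have $u=g(q_b)$ for some gate $b$ and some smooth function $g$.
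\end{definition}

A gate that reads all $n$ inputs meets this requirement trivially. For a univariate circuit, the requirement says that $u$ is one of its pre-activations, up to a change of scale. If $F$ is a log-density, the circuits in the definition are the implementations of one probability distribution, which is the sense of ``fiber'' in \cite{smg}.

\subsection{Non-Nilpotent Functions}

\begin{definition}[Symmetries and Non-Nilpotency]
Let $L$ be a field with $\CC(t)\subset L\subset\M(I)$ that is closed under $d/dt$. A \textbf{symmetry} of $L$ is a derivation $\xi:L\to L$ that vanishes on $\CC(t)$ and commutes with $d/dt$. The symmetries form a Lie algebra $\fs(L)$.

An analytic function $\theta$ on $I$ is \textbf{non-nilpotent} if it lies in such a field $L$ with the following property: for every $s\ge1$ there are $\xi_1,\dots,\xi_s\in\fs(L)$ with
\begin{equation}\label{eq:bracket}
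[\xi_s,[\dots,[\xi_2,\xi_1]\dots]]\,\theta\neq0 .
\end{equation}
Otherwise $\theta$ is \textbf{nilpotent}.
\end{definition}

It suffices to find symmetries $\tau,\rho$ with $\tau\theta\ne0$ and $[\tau,\rho]=c\tau$ for a constant $c\neq0$. Non-nilpotency is preserved by restriction to a subinterval and by adding a polynomial.

\begin{lemma}[Supply of Non-Nilpotent Functions]\label{lem:examples}
The following functions are non-nilpotent.
\begin{enumerate}[label=(\alph*)]
\item Every analytic function that satisfies no algebraic differential equation over $\CC(t)$.
\item Every sum $\sum_{i=1}^rP_i(t)\,\Phi(\ell_i(t))$, where the $P_i$ are polynomials, not all zero, and the $\ell_i$ are non-constant real affine functions with $\ell_i\ne\pm\ell_j$ for $i\ne j$. In particular, $\Phi$ and $\sigma$ are non-nilpotent.
\item Every nonzero solution, on an interval of regular points, of a second-order homogeneous linear equation over $\CC(t)$ whose differential Galois group contains $\mathrm{SL}_2(\CC)$.
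\end{enumerate}
\end{lemma}

\begin{proof}
(a) The generators of $L=\CC(t,\theta,\theta',\dots)$ are algebraically independent. Put $\rho\theta^{(j)}=\theta^{(j)}$ for all $j\ge 0$. Put $\tau\theta=1$, and $\tau\theta^{(j)}=0$ for $j\ge1$. These are symmetries, and $[\tau,\rho]=\tau$.

(b) Write $E_i=e^{-\ell_i^2/2}$ and $\Phi_i=\Phi\circ\ell_i$, and let $a_i$ be the slope of $\ell_i$. The polynomials $(\ell_i^2-\ell_i(0)^2)/2$ are distinct. They generate a free abelian group, with basis $p_1,\dots,p_h$ say. Exponentials of polynomials with non-constant differences are linearly independent over $\CC(t)$. Hence the functions $T_l=e^{-p_l}$ are algebraically independent over $\CC(t)$. The $E_i$ are constant multiples of distinct Laurent monomials in the $T_l$. Let $L_0=\CC(t,T_1,\dots,T_h)$.

We claim that the $\Phi_i$ are algebraically independent over $L_0$. Their derivatives lie in $L_0$. By the Kolchin--Ostrowski theorem \cite{kolchin68}, if such primitives are algebraically dependent over $L_0$, then a nontrivial $\CC$-linear combination of them lies in $L_0$. In that case the space $\{f':f\in L_0\}$ contains a nontrivial combination of the $E_i$. This space is stable under the automorphisms $T_l\mapsto\lambda_lT_l$, for which the $E_i$ have distinct characters. So it contains some $E_i$. Then $\Phi_i\in L_0$, which contradicts Liouville's theorem that $\int e^{-t^2}dt$ is not elementary \cite{rosenlicht}.

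On $L=L_0(\Phi_1,\dots,\Phi_r)$ we may therefore define $\tau_i=\partial/\partial\Phi_i$ and
\[
\rho T_l=p_l''\,T_l,\qquad \rho\Phi_i=a_i^2\Phi_i .
\]
Each $p_l''$ is a constant, and $\rho E_i=a_i^2E_i$. So $\rho$ and the $\tau_i$ commute with $d/dt$, and $[\tau_i,\rho]=a_i^2\tau_i$. Finally, $\tau_i$ sends the given sum to $P_i$.

(c) The Lie algebra of the Galois group acts on the Picard--Vessiot field by symmetries \cite[Chapter~1]{vdps}. It contains $\mathfrak{sl}_2$, which is spanned by its brackets of any given length and annihilates no nonzero solution.
\end{proof}

\begin{example}[Special Functions and Random Functions]\label{ex:random}
Part (a) covers $\Gamma$, by H\"older's theorem. Part (c) covers the Airy functions and the Bessel functions $J_\nu$ with $\nu\notin\frac12+\mathbb Z$ \cite{kolchin68,vdps}.

Call a finite family \textbf{differentially independent} if its members and all their derivatives are algebraically independent over $\CC(t)$. Independent Gaussian processes with squared-exponential kernel have analytic paths, and they have this property almost surely. Indeed, a dependence makes the Wronskian of finitely many distinct monomials vanish. That Wronskian is a nonzero polynomial with integer coefficients in $t$ and the derivatives. There are countably many such polynomials. Each vanishes identically along the paths with probability zero, because finitely many derivatives at a fixed point have a joint density.
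\end{example}

\section{The Algebra of the Gauge Fiber: Derivations, Ideals and Commutators}

\subsection{The Ambient Differential Field}

Let $\UU$ be a field with commuting derivations $\partial_1,\dots,\partial_n$ that contains $\M(O)$ as a differential subfield. We take $\UU$ to be \emph{differentially closed}. This means that a finite system of polynomial differential equations over $\UU$ has a solution in $\UU$ whenever it has one in some differential extension field. Every differential field of characteristic zero embeds in such a field \cite{mcgrail}.

Write $\nabla y=(\partial_1y,\dots,\partial_ny)\in\UU^n$. Independence of gradients always means linear independence over $\UU$. Let
\[
\T=\UU\partial_1+\dots+\UU\partial_n
\]
be the Lie algebra of \textbf{horizontal} derivations. A \textbf{chart} is a tuple $w\in\UU^n$ with independent gradients. It has a dual basis $D_1,\dots,D_n$ of $\T$, for which $(D_iw_j)$ is the identity matrix. The $D_i$ commute, since $[D_i,D_j]$ is horizontal and kills $w$.

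The next lemma is of a standard kind. We include its proof for completeness.

\begin{lemma}[Extension of Commuting Derivations]\label{lem:ext}
Let $D_1,\dots,D_n$ be dual to a chart, and let $E\subset\UU$ be a subfield stable under the $D_i$. Every derivation $\eta:E\to\UU$ that commutes with the $D_i$ extends to a derivation of $\UU$ that commutes with the $D_i$.
\end{lemma}

\begin{proof}
Let $\D$ be the ring of operators on $\UU$ generated by $\UU$ and $\T$. For any chart, the monomials $D^\alpha$ span $\D$ over $\UU$. Applying them to the monomials $w^\beta$ shows that they are a basis. The associated graded ring is a polynomial ring, so $\D$ is left Noetherian.

\emph{Step 1: $\UU$ is an injective $\D$-module.} Let $J$ be a left ideal and let $\lambda:J\to\UU$ be $\D$-linear. By Baer's criterion, we must find $y\in\UU$ with $Py=\lambda(P)$ for all $P\in J$. It is enough to do so for finitely many generators $P$. Form the module
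\[
N=(\UU\oplus\D)\big/\{(\lambda(P),-P):P\in J\}.
\]
The class $e$ of $(1,0)$ is nonzero and satisfies $\partial_ie=0$. The class $y$ of $(0,1)$ satisfies $Py=\lambda(P)e$. The $\partial_i$ extend to commuting derivations of $\mathrm{Sym}_{\UU}(N)/(e-1)$, which is a polynomial ring over $\UU$. Its fraction field is a differential extension of $\UU$ containing a solution. Hence $\UU$ contains one.

\emph{Step 2: extension.} The module of K\"ahler differentials $\Omega_{\UU/\mathbb Q}$ is a $\D$-module under
\[
D_i(f\,\mathrm dg)=(D_if)\,\mathrm dg+f\,\mathrm d(D_ig).
\]
Derivations of $\UU$ that commute with the $D_i$ correspond to $\D$-linear maps $\Omega_{\UU/\mathbb Q}\to\UU$. In characteristic zero, $\UU\otimes_E\Omega_{E/\mathbb Q}$ injects into $\Omega_{\UU/\mathbb Q}$. Its image is a $\D$-submodule, on which $\eta$ defines a $\D$-linear map. By Step 1 this map extends.
\end{proof}

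\subsection{The Ideal Attached to a Gate}

\begin{definition}[Gauge Derivations]
Let $\fg$ be the Lie algebra of derivations of $\UU$ that commute with every $\partial_i$ and kill every $x_i$. For a tuple $q=(q_1,\dots,q_d)$ in $\UU$, possibly empty, put
\begin{align*}
K_q&=\{y\in\UU:\nabla y\in\operatorname{span}_\UU(\nabla q_1,\dots,\nabla q_d)\},\\
\fa_q&=\{\delta\in\fg:\ \delta\text{ agrees on }K_q\text{ with some }V\in\T\}.
\end{align*}
\end{definition}

The set $K_q$ is the common kernel of the horizontal derivations that kill $q$. It is therefore a field, and it plays the role of the field of all functions of $q$. Every $\delta\in\fa_q$ kills the constants and obeys the chain rule through $q$:
\begin{equation}\label{eq:chain}
\nabla y=\sum_lc_l\nabla q_l\quad\Longrightarrow\quad\delta y=\sum_lc_l\,\delta q_l .
\end{equation}
Note also that $[\fg,\T]\subset\T$, because $[\delta,\sum_ic_i\partial_i]=\sum_i(\delta c_i)\partial_i$.

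\begin{lemma}[Ideal Property]\label{lem:ideal}
For every tuple $q$, the space $\fa_q$ is an ideal of $\fg$. Moreover, if $\delta'\in\fg$ kills $q$, then $\delta'K_q\subset K_q$.
\end{lemma}

\begin{proof}
We may discard entries of $q$ until their gradients are independent, without changing $K_q$ or $\fa_q$. Given $\delta'\in\fg$, choose $V'\in\T$ such that $\eta'=\delta'-V'$ kills $q$. If $A\in\T$ kills $q$, then $[\eta',A]$ is horizontal and kills $q$. So for $y\in K_q$,
\[
A(\eta'y)=\eta'(Ay)-[\eta',A]y=0 .
\]
Thus $\eta'K_q\subset K_q$. The case $V'=0$ is the second claim.

Now let $\delta\in\fa_q$. Write $\delta=V+\eta$, with $V\in\T$ and $\eta K_q=0$. Then $[\delta',\delta]-[\eta',\eta]$ is horizontal. The derivation $[\eta',\eta]$ kills $K_q$, because $\eta$ kills $K_q$ and $\eta'$ preserves it. Hence $[\delta',\delta]\in\fa_q$.
\end{proof}

\subsection{Lifting Symmetries and Isolating One Gate}

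Fix a field $L\subset\M(I)$ as in Section 2 and a non-constant analytic $u:O\to I$. Composition with $u$ embeds $L$ in $\UU$, with image $L_u$. We say that $\delta\in\fg$ \textbf{lifts} $\xi\in\fs(L)$ if
\begin{equation}\label{eq:lift}
\delta\big(f(u)\big)=(\xi f)(u)+f'(u)\,\delta u\qquad\text{for all }f\in L .
\end{equation}

\begin{lemma}[Lifting Past One Gate]\label{lem:lift}
If $u\notin K_q$, then every $\xi\in\fs(L)$ has a lift in $\fa_q$.
\end{lemma}

\begin{proof}
We may assume that the entries of $q$ have independent gradients. Complete $(u,q)$ to a chart $w$ with $w_1=u$, and let $D_1,\dots,D_n$ be the dual basis. On $L_u$, the derivation $D_1$ acts as $d/dt$ and the other $D_i$ act as zero. The field $K_q$ is the common kernel of some of the $D_i$, including $D_1$. Both fields are therefore stable under all the $D_i$.

Elements of $L_u$ that are linearly independent over $\CC$ have a nonzero Wronskian with respect to $D_1$. They remain independent over $\ker D_1\supset K_q$. So $L_u\otimes_\CC K_q$ embeds in $\UU$. Consequently, the compositum $E=L_uK_q$ carries a derivation $\eta$ with
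\[
\eta\big(f(u)\big)=(\xi f)(u),\qquad \eta K_q=0 .
\]
It commutes with the $D_i$ on $L_u$ and on $K_q$, hence on $E$. Extend it to $\UU$ by Lemma~\ref{lem:ext}. Then $[\eta,\T]\subset\T$.

Put $V=\sum_i(\eta x_i)\partial_i$ and $\delta=\eta-V$, so that $\delta x_i=0$. Each $[\delta,\partial_j]$ is horizontal and kills every $x_i$, so it is zero. Thus $\delta\in\fg$. On $K_q$ we have $\delta=-V$, so $\delta\in\fa_q$. Finally, $\xi t=0$ gives $\delta u=-Vu$, and \eqref{eq:lift} follows.
\end{proof}

\begin{theorem}[Isolation of a Gate]\label{thm:iso}
Let $q^1,\dots,q^s$ be tuples in $\UU$ with $u\notin K_{q^j}$ for every $j$, where $s\ge1$. For all $\xi_1,\dots,\xi_s\in\fs(L)$, the bracket $[\xi_s,[\dots,[\xi_2,\xi_1]\dots]]$ has a lift in $\fa_{q^1}\cap\dots\cap\fa_{q^s}$.
\end{theorem}

\begin{proof}
Suppose that $\delta$ and $\tilde\delta$ lift $\xi$ and $\tilde\xi$. Applying \eqref{eq:lift} twice gives
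\[
\tilde\delta\delta\big(f(u)\big)=(\tilde\xi\xi f)(u)+(\xi f)'(u)\,\tilde\delta u+(\tilde\xi f')(u)\,\delta u+f''(u)\,\delta u\,\tilde\delta u+f'(u)\,\tilde\delta\delta u .
\]
Since symmetries commute with $d/dt$, the sum of the three middle terms is unchanged when the two lifts are exchanged. Hence $[\tilde\delta,\delta]$ lifts $[\tilde\xi,\xi]$.

By Lemma~\ref{lem:lift}, choose a lift $\delta_j\in\fa_{q^j}$ of each $\xi_j$. Then $[\delta_s,[\dots,[\delta_2,\delta_1]\dots]]$ lifts the given bracket. By Lemma~\ref{lem:ideal}, it lies in every $\fa_{q^j}$.
\end{proof}

We can always arrange $s\ge1$ by including the empty tuple.

\section{Mathematical Theory of Forced Coordinates}

\subsection{The Rigidity Theorem}

\begin{theorem}[Rigidity of Hidden Coordinates]\label{thm:main}
Let an analytic circuit compute $F$ on $O$. Let $y_a=\theta(u)$ be one of its gates, with $u$ scalar and non-constant. Assume that:
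\begin{enumerate}[label=(\roman*)]
\item $\theta$ is non-nilpotent;
\item the sensitivity $C_a$ is not identically zero;
\item for every other gate $b$, the gradient $\nabla u$ lies outside the row space of the Jacobian $Dq_b$ at some point where $Dq_b$ has its maximal rank.
\end{enumerate}
Then $u$ is forced by $F$.
\end{theorem}

\begin{proof}
Let a second circuit, with gate arguments $\tilde q_c$, compute $F$ on $O'$. The ranks of all the Jacobians $D\tilde q_c$ and $D(u,\tilde q_c)$ are locally constant on a dense open subset of $O'$. Fix a point $x^*$ of this subset.

\emph{Step 1: passage to a differential field.} Taylor expansion at $x^*$ respects sums, products and derivatives, and it is injective on analytic functions. It embeds $\M(O)$ in the fraction field of $\CC[[x-x^*]]$. Take $\UU$ to contain that field, and regard the quantities of both circuits as elements of $\UU$. Every gate of either circuit then satisfies the hypothesis of \eqref{eq:chain}, with $c_l$ given by the partial derivatives of its gate function.

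If a Jacobian has constant rank near $x^*$, it has the same rank over $\UU$. So if $u\in K_{\tilde q_c}$, then $D(u,\tilde q_c)$ and $D\tilde q_c$ have equal rank near $x^*$. The constant rank theorem then gives $u=g(\tilde q_c)$ near $x^*$, as required. Suppose, for a contradiction, that $u\notin K_{\tilde q_c}$ for every $c$.

\emph{Step 2: isolation.} By (iii), $u\notin K_{q_b}$ for $b\ne a$. By (i) and Theorem~\ref{thm:iso}, there is a symmetry $\xi$ with $\xi\theta\neq0$ that has a lift $\delta$ lying in every $\fa_{\tilde q_c}$ and in every $\fa_{q_b}$ with $b\ne a$.

\emph{Step 3: two evaluations of $\delta F$.} The derivation $\delta$ kills the inputs and the constants. In the second circuit it obeys the sum rule, the product rule and, at every gate, the chain rule \eqref{eq:chain}. By induction it kills every quantity of that circuit. So $\delta F=0$.

In the first circuit the same rules hold everywhere except at $a$. There $\delta u=0$, and so $\delta y_a=(\xi\theta)(u)$. This is the recursion that defines $C_a$, multiplied by $(\xi\theta)(u)$. By (ii),
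\[
\delta F=C_a\cdot(\xi\theta)(u)\ne0 ,
\]
which is the desired contradiction.
\end{proof}

\begin{example}[Generative AI Application: A Certificate at One Input]
Consider a transformer with the exact GELU activation, viewed as a function of its continuous input embeddings. Let $u$ be the pre-activation of a GELU neuron at one token position. Suppose that, at a single input, the sensitivity of this neuron is nonzero and $\nabla u\wedge\nabla q_b\ne0$ for every other gate with a non-constant argument. Both conditions are computed by automatic differentiation. Then every smooth univariate circuit that reproduces the transformer on an open set has a pre-activation that is locally a function of $u$ alone, and a non-constant one. This holds whatever its size, depth and activations.
\end{example}

\subsection{The Boundary of Rigidity: Elementary Activations}

\begin{theorem}[Elimination of Elementary Neurons]\label{thm:elem}
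Let $\theta$ be built from $t$ and real constants by sums, products, reciprocals, $\exp$, $\log$, $\sin$ and $\cos$. Near any point where $\nabla u\ne0$, a gate $\theta(u)$ can be replaced by sums, products and univariate analytic gates, none of whose arguments determines $u$. In particular, under hypothesis (iii) of Theorem~\ref{thm:main}, $u$ is not forced.
\end{theorem}

\begin{proof}
Choose an input $z=x_i$ with $\nabla z\wedge\nabla u\ne0$ at the point. Write $\theta(u)$ as a circuit. Each of its gates has an argument $f$ that is a function of $u$. Replace these gates using
\[
e^f=e^{f+z}e^{-z},\qquad \log f=\log(fe^z)-z,\qquad \frac1f=e^z\cdot\frac1{fe^z},
\]
and the subtraction formulas for the sine and cosine of $(f+z)-z$. The new arguments are $z$, $f+z$ and $fe^z$, the last only where $f\ne0$. The gradient of each is independent of $\nabla u$.
\end{proof}

Theorem~\ref{thm:elem} covers $\tanh$, the logistic function, softplus, SiLU, Mish, the Gaussian and the usual $\tanh$ approximation of GELU.

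\begin{remark}[One Commutator Is Not Enough]
Let $L=\CC(t,\log t,\log(1-t),\mathrm{Li}_2)$. Let $\xi_1$ and $\xi_2$ send the last three generators to $(1,0,0)$ and $(0,1,-\log t)$ respectively. These are symmetries, and $[\xi_1,\xi_2]R=-1$ for the Rogers dilogarithm $R=\mathrm{Li}_2+\frac12\log t\log(1-t)$. Nevertheless, Abel's identity
\[
R(x_1x_2)=R(x_1)+R(x_2)-R\Big(\frac{x_1(1-x_2)}{1-x_1x_2}\Big)-R\Big(\frac{x_2(1-x_1)}{1-x_1x_2}\Big)
\]
eliminates the argument $x_1x_2$, once the reciprocal is treated by Theorem~\ref{thm:elem}. So it would not suffice to require \eqref{eq:bracket} for $s=2$ only.
\end{remark}

\section{Deep Networks: Conservation of Size and Depth}

Theorem~\ref{thm:main} places conditions on the functions that a network computes. For deep networks we now replace them by conditions that can be read from the parameters. We also allow one neuron to feed several different gates.

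\subsection{Reduced Additive Networks}

An \textbf{additive network} has its nodes in a fixed order: $n$ inputs, then $m$ hidden nodes, then the outputs. For an input, $u_i=x_i$. For every other node,
\[
u_v=\sum_j\varphi_{vj}(u_j),
\]
where $j$ runs over the inputs and the earlier hidden nodes. The edge function $\varphi_{vj}$ is analytic on an open interval $I_j\supset u_j(O)$. We put $\varphi_{vj}=0$ for all other pairs. The node $j$ is a \textbf{parent} of $v$ if $\varphi_{vj}$ is non-constant. Ancestors and descendants are strict.

A KAN is an additive network. So is a perceptron, with or without skip connections. Its edges from inputs are affine, and its other edges are multiples of the activation, plus constants.

\begin{definition}[Reduced Network]
An additive network is \textbf{reduced} if the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item Every hidden node is a parent of some node.
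\item For every hidden node $v$, every earlier node $p$ and every $\alpha\in\R$, the function $\varphi_{vj}-\alpha\varphi_{pj}$ is non-constant for some $j\ne p$.
\item For every hidden node $j$, each non-constant real linear combination of the outgoing functions $\varphi_{vj}$ is non-nilpotent.
\end{enumerate}
\end{definition}

If (R1) fails, a node is unused. If (R2) fails, $u_v$ is visibly a function of $u_p$, and $v$ can be merged into $p$. Taking $\alpha=0$ in (R2) shows that every hidden node has at least two parents. By Lemma~\ref{lem:examples}, (R3) holds for \emph{every} GELU network. It also holds when the non-constant edges leaving each hidden node are differentially independent.

\subsection{Auxiliary Lemmas: Probes and Functional Independence}

Call an initial segment $S$ of the non-output nodes \textbf{separated} if it contains the inputs and the gradients $\nabla u_j$, $j\in S$, are pairwise independent.

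\begin{lemma}[Probe at a Node]\label{lem:probe}
Let $S$ be separated, let $j\in S$, and let $g$ be non-nilpotent on an open interval containing $u_j(O)$. There is $\delta\in\fg$, called a \textbf{probe of $g$ at $j$}, such that:
\begin{enumerate}[label=(\alph*)]
\item $\delta\in\fa_{u_i}$ for all $i\in S\setminus\{j\}$;
\item $\delta$ vanishes on $K_{u_i}$ for each $i\in S\setminus\{j\}$ that is not a descendant of $j$;
\item $\delta u_j=0$, $\ \delta K_{u_j}\subset K_{u_j}$, and $\delta(g(u_j))\ne0$.
\end{enumerate}
We may also require $\delta\in\fa_q$ for finitely many further tuples $q$ with $u_j\notin K_q$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:iso} to $u_j$, to the other $u_i$ and the further tuples, and to a bracket that does not kill $g$. This gives (a). By induction and \eqref{eq:chain}, $\delta u_i=0$ for every $i\in S$ that is not a descendant of $j$, including $i=j$. Now (b) follows from \eqref{eq:chain}, and (c) from Lemma~\ref{lem:ideal} and \eqref{eq:lift}.
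\end{proof}

\begin{lemma}[Additive Relations]\label{lem:rel}
Let $S$ be separated. Suppose that $\sum_{j\in S}g_j(u_j)$ is constant, where each $g_j$ is analytic on an open interval containing $u_j(O)$.
\begin{enumerate}[label=(\alph*)]
\item If $g_i$ is constant for every descendant $i\in S$ of $j$, then $g_j$ is nilpotent.
\item If $g_j$ is constant or non-nilpotent for each hidden $j$, then all the $g_j$ are constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise a probe of $g_j$ at $j$ would kill the sum and all its other terms, but not $g_j(u_j)$.

(b) By (a), there is no last hidden node with $g_j$ non-constant. What remains is a constant sum of functions of distinct inputs, so each of them is constant.
\end{proof}

We use one more observation repeatedly. If $\nabla y=\alpha\nabla u$ with $\nabla u\ne0$, then equality of mixed derivatives gives $\nabla\alpha\wedge\nabla u=0$, so $\alpha\in K_u$. Consequently,
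\begin{equation}\label{eq:const}
\nabla y=\alpha\nabla u,\quad \alpha\in K_{\tilde u},\quad \nabla u\wedge\nabla\tilde u\ne0\quad\Longrightarrow\quad\nabla\alpha=0 .
\end{equation}

\begin{lemma}[No Concealed Duplicates]\label{lem:sep}
In a reduced network, the set of all non-output nodes is separated.
\end{lemma}

\begin{proof}
The inputs are separated. Suppose that the nodes before a hidden node $v$ are separated, and that $u_v\in K_{u_p}$ for some $p<v$. Put
\[
y=u_v-\varphi_{vp}(u_p)=\sum_{j\ne p}\varphi_{vj}(u_j).
\]
Then $\nabla y=\alpha\nabla u_p$ for a real meromorphic function $\alpha$. We claim that $\alpha$ is constant. Let $j$ be the last node other than $p$ that is a parent of $v$ or of $p$.

\emph{Case 1: $j$ is hidden.} Let $\delta$ be a probe at $j$. Take it to be a probe of $\varphi_{pj}$ if $j$ is a parent of $p$, and of $\varphi_{vj}$ otherwise. All other non-constant terms of $y$ and of $u_p$ come from nodes before $j$. Hence
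\[
\delta y=\delta\big(\varphi_{vj}(u_j)\big),\qquad \delta u_p=\delta\big(\varphi_{pj}(u_j)\big),
\]
and both lie in $K_{u_j}$. Since $\delta\in\fa_{u_p}$, we also have $\delta y=\alpha\,\delta u_p$. If $j$ were not a parent of $p$, then $\delta y\ne0$ and $\delta u_p=0$, which is impossible. So $j$ is a parent of $p$, and $\delta u_p\ne0$. Thus $\alpha\in K_{u_j}$, and $\alpha$ is constant by \eqref{eq:const}.

\emph{Case 2: $j$ is an input.} If $p$ is an input, then $\alpha=\partial_py=0$. If $p$ is hidden, it has two parents, both inputs. For either of them, say $i$, we have $\alpha=\varphi_{vi}'(x_i)/\varphi_{pi}'(x_i)$. So $\alpha$ is constant.

It follows that $y-\alpha u_p$ is constant. If $p$ is hidden, this quantity equals $\sum_{j\ne p}(\varphi_{vj}-\alpha\varphi_{pj})(u_j)$. If $p$ is an input, it equals the same sum minus $\alpha x_p$. By (R3) and Lemma~\ref{lem:rel}(b), every $\varphi_{vj}-\alpha\varphi_{pj}$ with $j\ne p$ is constant. This contradicts (R2).
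\end{proof}

\subsection{The Hierarchy Theorem}

The \textbf{size} of a univariate circuit is the number of its distinct gate arguments that are not inputs. Its \textbf{depth} is the largest number of gates with such arguments along a directed path. Sums and products are not counted. A reduced network has size $m$, and its depth is the largest number of hidden nodes on a directed path.

A quantity $q$ \textbf{represents} a hidden node $j$ near a point if $q=g(u_j)$ there, for a diffeomorphism $g$ between intervals.

\begin{theorem}[Universality of Neurons and of Their Hierarchy]\label{thm:hier}
Let a reduced network compute $F$, and let any smooth univariate circuit compute $F$ on a nonempty open set $O'\subset O$. Near each point of a dense open subset of $O'$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every hidden node is represented by the argument of a gate of the circuit.
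\item If a quantity $q$ represents a hidden node $v$, then every hidden ancestor of $v$ is represented by the argument of a gate used in computing $q$.
\end{enumerate}
Consequently, the size and the depth of the circuit are at least those of the network.
\end{theorem}

\begin{proof}
Let $\tilde q_c$ be the gate arguments of the circuit. Choose $x^*$ where $\nabla u_j\neq0$ for all hidden $j$, and where all the $D\tilde q_c$ and $D(u_j,\tilde q_c)$ have locally constant rank. Pass to $\UU$ as in Theorem~\ref{thm:main}. Then $\tilde q_c$ represents $j$ near $x^*$ exactly when $u_j\in K_{\tilde q_c}$.

Let $q$ represent a hidden node $v$, or else let $v$ be an output and $q=u_v$. We prove the conclusion of (b) in both cases, by downward induction on the hidden ancestor $j$. The output case gives (a), because by (R1) every hidden node is an ancestor of an output.

Among $v$ and its ancestors, let $h$ be the first node that has $j$ as a parent. No parent of $h$ is a descendant of $j$, since a path from $j$ to that parent would contain an earlier such node. If $h=v$, put $q^*=q$. Otherwise, by induction, $h$ is represented by the argument $q^*$ of a gate used in computing $q$.

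Suppose that no gate used in computing $q^*$ has an argument that represents $j$. By Lemmas~\ref{lem:probe} and~\ref{lem:sep}, there is a probe $\delta$ of $\varphi_{hj}$ at $j$ that lies in $\fa_{\tilde q_c}$ for all these gates. Then $\delta q^*=0$. If $h$ is an output, this says that $\delta u_h=0$. If $h$ is hidden, then $K_{u_h}=K_{q^*}$ and $\delta\in\fa_{u_h}=\fa_{q^*}$, so again $\delta u_h=0$. On the other hand, parts (b) and (c) of Lemma~\ref{lem:probe} give
\[
\delta u_h=\delta\big(\varphi_{hj}(u_j)\big)\ne0 .
\]
This contradiction completes the induction.

By Lemma~\ref{lem:sep}, no argument represents two hidden nodes, and no input represents any. This gives the bound on size. Applying (a), and then (b) repeatedly backwards along a longest path, gives the bound on depth.
\end{proof}

\begin{corollary}[An Invariant Unit Jump]
Let $\kappa(F)$ be the least size of a smooth univariate circuit that computes $F$ on some nonempty open set. For every reduced network, $\kappa(F)$ equals the number of hidden nodes. Adding one node, while keeping the network reduced, raises $\kappa$ by exactly one.
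\end{corollary}

\begin{proof}
The network gives the upper bound, and Theorem~\ref{thm:hier} gives the lower bound.
\end{proof}

\begin{insight}[Width Cannot Replace Depth]
The integer $\kappa(F)$ depends on the law alone, and so does the least depth. A reduced GELU network of depth $H$ has no exact implementation of depth $H-1$, at any finite width, even if the activations are designed for the purpose and products are free. Some regularity is essential here. With merely continuous gates, Kolmogorov's theorem \cite{kolmogorov} computes every continuous function on a cube with one hidden layer of $2n+1$ nodes.
\end{insight}

\section{The Residual Gauge Freedom: Reconstruction of Layered Networks}

An additive network is \textbf{layered} if its nodes form layers $0,1,\dots,H+1$, with the inputs in layer $0$ and the outputs in layer $H+1$, and all parents of a node lie in the preceding layer. For a layered GELU network, being reduced means three things:
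\begin{itemize}
\item each hidden neuron has a nonzero outgoing weight;
\item each hidden neuron has at least two nonzero incoming weights;
\item no two neurons of a hidden layer have proportional incoming weight vectors.
\end{itemize}

\subsection{Kolmogorov--Arnold Networks}

\begin{theorem}[Reconstruction of Nodes and Edges]\label{thm:kan}
Let a reduced layered network, with $H$ hidden layers and $m$ hidden nodes, compute $F$ on $O$. Let any other layered additive network, with at most $H$ hidden layers and at most $m$ hidden nodes, compute $F$ on $O$. Denote its nodes by $\tilde u_v$ and its edges by $\tilde\varphi_{vj}$.
\begin{enumerate}[label=(\alph*)]
\item The two networks have the same widths. After a permutation within each hidden layer, $\tilde u_v=\alpha_vu_v+\beta_v$ for constants $\alpha_v\ne0$ and $\beta_v$.
\item Suppose also that the non-constant edges leaving each node of the first network are differentially independent. Then, for all $v$ and $j$ in consecutive layers, the function
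\[
g_{vj}(t)=\tilde\varphi_{vj}(\alpha_jt+\beta_j)-\alpha_v\varphi_{vj}(t)
\]
is constant. Here $\alpha=1$ and $\beta=0$ at inputs and outputs.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:hier}, representation is a bijection between the two sets of hidden nodes. Each hidden node of the first network lies on a path through all $H$ hidden layers. By Theorem~\ref{thm:hier}(b), its representative therefore lies in the same layer. By analyticity, $\nabla\tilde u_v=\alpha_v\nabla u_v$ on $O$, with $\alpha_v$ meromorphic and nonzero.

If $v$ is in layer $1$, then $\alpha_v=\tilde\varphi_{vi}'(x_i)/\varphi_{vi}'(x_i)$ for two different inputs $i$. So $\alpha_v$ is constant.

If $v$ is in a later hidden layer, choose a parent $j$ and a probe $\delta$ of $\varphi_{vj}$ at $j$. For each $i$ in the layer of $j$, the term $\tilde\varphi_{vi}(\tilde u_i)$ lies in $K_{u_i}$, and $\delta$ kills it unless $i=j$. Thus $\delta\tilde u_v\in K_{u_j}$. Likewise $0\ne\delta u_v\in K_{u_j}$. Since $\delta\tilde u_v=\alpha_v\,\delta u_v$, we get $\alpha_v\in K_{u_j}$. So $\alpha_v$ is constant by \eqref{eq:const}.

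(b) By (a), for $v$ in layer $l+1$,
\begin{equation}\label{eq:edges}
\sum_{j\in\text{layer }l}g_{vj}(u_j)=\text{constant}.
\end{equation}
For $l=0$ the claim is immediate. For $l\ge1$, fix $j$ in layer $l$ and a parent $i$ of $j$. Let $L$ be generated over $\CC(t)$ by the edges leaving $i$ and their derivatives. Define $\tau$ and $\rho$ on $\varphi_{ji}$ and its derivatives as in Lemma~\ref{lem:examples}(a), and let them kill the other generators. Their iterated bracket is $\pm\tau$. The resulting probe $\delta$ at $i$ has $\delta u_j=\pm1$ and kills the other nodes of layer $l$. Applying it to \eqref{eq:edges} gives $g_{vj}'(u_j)=0$.
\end{proof}

By Example~\ref{ex:random}, the hypothesis of (b) holds almost surely for independent Gaussian process edges. The gauge freedom of such a KAN consists of permutations, affine changes of each hidden node, and additive constants moved between edges.

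\subsection{GELU Networks}

Write $w_{vj}$ for the weight from $j$ to $v$. Since $\sigma(-t)=\sigma(t)-t$, changing the sign of a neuron costs a linear term. Call a nonempty subset $J$ of a hidden layer \textbf{cancelling} if
\[
\sum_{j\in J}w_{vj}w_{ji}=0
\]
for every $v$ in the next layer and every $i$ in the preceding layer.

\begin{theorem}[Identifiability of Deep GELU Networks]\label{thm:gelu}
Two reduced layered GELU networks that agree on a nonempty open set have the same depth and widths. After a permutation within each hidden layer, $\tilde u_v=\pm u_v$ for every hidden neuron, and in each layer the set of negative signs is empty or cancelling.

Hence a reduced layered GELU network is determined by its function up to permutations, among all such networks, if and only if it has no cancelling set.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:hier}, applied in both directions, shows that the sizes and depths agree. So Theorem~\ref{thm:kan}(a) applies, and with it \eqref{eq:edges}. For hidden $j$ we have, up to a constant,
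\[
g_{vj}(t)=\tilde w_{vj}\,\sigma(\alpha_jt+\beta_j)-\alpha_vw_{vj}\,\sigma(t).
\]
By Lemma~\ref{lem:rel}(a), each of these functions is nilpotent. Choose $v$ with $w_{vj}\ne0$. Lemma~\ref{lem:examples}(b) then forces $\alpha_j=\pm1$ and $\beta_j=0$.

Let $J$ be the set of neurons in the layer with $\alpha_j=-1$. For every $v$ in the next layer,
\[
g_{vj}(t)=(\tilde w_{vj}-\alpha_vw_{vj})\,\sigma(t)-\mathbf 1_{j\in J}\,\tilde w_{vj}\,t .
\]
Nilpotency gives $\tilde w_{vj}=\alpha_vw_{vj}$. Now \eqref{eq:edges} says that $\sum_{j\in J}w_{vj}u_j$ is constant. Expand each $u_j$ over the preceding layer and apply Lemma~\ref{lem:rel}(b). This shows that $J$ is empty or cancelling.

If there is no cancelling set, then all $\alpha_v=1$ and all $\beta_v=0$. The weights then agree, and therefore so do the biases.

Conversely, let $J$ be cancelling. Negate the incoming weights and the biases of the neurons in $J$. Each node $v$ of the next layer changes by the constant $-\sum_{j\in J}w_{vj}u_j$, which its bias can absorb. The new network is reduced and computes the same function. It is not a permutation of the old one, because no two incoming weight vectors in a layer are proportional.
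\end{proof}

When all hidden widths are at least two, the weights of reduced networks without cancelling sets form the complement of a proper algebraic set. There is no upper limit on the widths or the depth.

\section{Statistical Meaning: Stability Under Approximate Fits}

A trained model matches the law only approximately. Let $Q\subset O$ be a compact box with nonempty interior, and let $\Lambda$ be a compact box of parameters. Consider a family of univariate circuits with fixed wiring and at least one gate, whose quantities are jointly analytic in $(x,\lambda)$ near $Q\times\Lambda$. A network with analytic activations and bounded weights is an example. Let $F_\lambda$ be its output and $q_{b,\lambda}$ its gate arguments. With norms in $L^2(Q)$, put
\[
\varepsilon(\lambda)=\|F_\lambda-F\|,\qquad A_b(\lambda)=\frac{\|\nabla q_{b,\lambda}\wedge\nabla u\|}{\|\nabla q_{b,\lambda}\|}.
\]
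When the denominator vanishes, set $A_b(\lambda)=\sup_Q|\nabla u|$, which is an upper bound for the ratio. Thus $A_b$ measures the misalignment between $u$ and the argument of gate $b$, and a constant neuron has the worst possible score.

\begin{theorem}[H\"older Stability of Forced Coordinates]\label{thm:stab}
Let $F$ be analytic and let $u$ be forced by $F$. For each such family there are $C,\gamma>0$ with
\[
\min_bA_b(\lambda)\le C\,\varepsilon(\lambda)^\gamma\qquad\text{for all }\lambda\in\Lambda .
\]
\end{theorem}

\begin{proof}
The function $A=\min_bA_b$ is bounded and upper semicontinuous. If $\varepsilon$ has no zero, it is bounded below on $\Lambda$, and the claim is trivial. At a zero of $\varepsilon$, some gate has $u=g(q_{b,\lambda})$ on an open set. By analyticity, $A(\lambda)=0$ there. Compactness now gives
\[
h(r):=\sup\{A(\lambda):\varepsilon(\lambda)\le r\}\longrightarrow0\qquad(r\to0^+).
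\]
The squared norms above are analytic in $\lambda$, so $h$ is definable in the structure $\R_{\mathrm{an}}$. Near $0^+$, a definable function of one variable is either identically zero or asymptotic to $cr^\gamma$, with $c\ne0$ and $\gamma$ rational \cite{vddm}. Since $h\to0$, we get $h(r)\le Cr^\gamma$ with $\gamma>0$ for small $r$. Boundedness of $A$ covers the remaining values of $r$.
\end{proof}

\begin{insight}[Prediction Implies Discovery]
If an estimator in the family has prediction error $O_P(r_N)$ from $N$ samples, then one of its neurons aligns with $u$ at the rate $O_P(r_N^\gamma)$. This holds for any training algorithm and for any fixed degree of over-parameterization. It requires no sparsity penalty.
\end{insight}

\section{Future Directions: What the Certificate Leaves Open}

Our theorems concern models that fit the law, exactly or approximately. They do not say that training will find such a fit, or that a forced coordinate is causal under interventions. Three questions lie closer to the present methods.

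\begin{openquestion}[The Nilpotent Range]
Non-nilpotent functions force their arguments, and the elementary functions of Theorem~\ref{thm:elem} do not. Can the argument of every nilpotent function be eliminated? The higher polylogarithms are the natural test case.
\end{openquestion}

\begin{openquestion}[Effective Stability]
How do $C$ and $\gamma$ in Theorem~\ref{thm:stab} depend on the competing architecture? Our proof gives no bounds. They cannot be uniform over all architectures, since polynomials approximate $F$ on $Q$ and need no gates.
\end{openquestion}

\begin{openquestion}[The Regularity Threshold]
The size and depth bounds of Theorem~\ref{thm:hier} hold against smooth circuits and fail against continuous ones. Do they hold against circuits of class $C^1$?
\end{openquestion}

\begin{thebibliography}{99}
\small
\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93 (1971).
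\bibitem{bcfn} D. Bl\'azquez-Sanz, G. Casale, J. Freitag, J. Nagloo. A differential approach to Ax--Schanuel, I. arXiv:2102.03384.
\bibitem{bhms} M. Bridson, J. Howie, C. Miller, H. Short. On the finite presentation of subdirect products and the nature of residually free groups. \emph{Amer. J. Math.} 135 (2013).
\bibitem{smg} B. Cheng, Y.-S. Niu, H. Tong, S.-T. Yau. Statistically Meaningful Geometry and gauge symmetry breaking: a geometric foundation for scientific discovery and intelligence emergence. arXiv preprint, July 2026.
\bibitem{vddm} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996).
\bibitem{fefferman} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10 (1994).
\bibitem{gelu} D. Hendrycks, K. Gimpel. Gaussian error linear units (GELUs). arXiv:1606.08415.
\bibitem{khovanskii} A. Khovanskii. Comments on J. F. Ritt's book ``Integration in Finite Terms''. arXiv:1908.02048.
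\bibitem{kolchin68} E. R. Kolchin. Algebraic groups and algebraic dependence. \emph{Amer. J. Math.} 90 (1968).
\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114 (1957).
\bibitem{vk} J. von K\"ugelgen et al. Nonparametric identifiability of causal representations from unknown interventions. \emph{NeurIPS} 2023. arXiv:2306.00542.
\bibitem{kan} Z. Liu et al. KAN: Kolmogorov--Arnold networks. arXiv:2404.19756.
\bibitem{malgrange} B. Malgrange. Le groupo\"ide de Galois d'un feuilletage. \emph{Monogr. Enseign. Math.} 38 (2001).
\bibitem{mcgrail} T. McGrail. The model theory of differential fields with finitely many commuting derivations. \emph{J. Symbolic Logic} 65 (2000).
\bibitem{ng} I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang. Causal representation learning from general environments under nonparametric mixing. \emph{AISTATS} 2025. arXiv:2604.23800.
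\bibitem{olah} C. Olah et al. Zoom in: an introduction to circuits. \emph{Distill} (2020).
\bibitem{pinkus} A. Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.
\bibitem{vdps} M. van der Put, M. F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.
\bibitem{ribet} K. Ribet. Galois action on division points of abelian varieties with real multiplications. \emph{Amer. J. Math.} 98 (1976).
\bibitem{rk} D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. \emph{ICML} 2020.
\bibitem{rosenlicht} M. Rosenlicht. Integration in finite terms. \emph{Amer. Math. Monthly} 79 (1972).
\bibitem{smk} V. Shahverdi, G. L. Marchetti, K. Kohn. Learning on a razor's edge: the singularity bias of polynomial neural networks. arXiv preprint, 2025.
\bibitem{sussmann} H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5 (1992).
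\bibitem{umemura} H. Umemura. Differential Galois theory of infinite dimension. \emph{Nagoya Math. J.} 144 (1996).
\bibitem{usevich} K. Usevich et al. Identifiability of deep polynomial neural networks. arXiv preprint, 2025.
\bibitem{vb} V. Vla\v ci\'c, H. B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376 (2021).
\bibitem{wojtkowiak} Z. Wojtkowiak. The basic structure of polylogarithmic functional equations. In \emph{Structural Properties of Polylogarithms}, AMS, 1991.
\bibitem{zhang} K. Zhang, S. Xie, I. Ng, Y. Zheng. Causal representation learning from multiple distributions: a general setting. \emph{ICML} 2024. arXiv:2402.05052.
\end{thebibliography}

\end{document}
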